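# Minimax Rates for Locally Private Strongly Convex Learning with Any Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much interaction is needed to minimize a strongly convex risk under local differential privacy, in any fixed dimension $d\ge2$. For well-conditioned risks we find the minimax excess risk, up to logarithmic factors, for every number of rounds and every degree of smoothness of the loss. Three regimes appear. Losses with a Hölder Hessian need a number of rounds logarithmic in $d$ to reach the fully interactive rate, and losses with only a Hölder gradient need a number linear in $d$. For Lipschitz losses no fixed number suffices: with $n$ users and constant privacy, $(1+o(1))\log\log n/\log\frac{d+1}{d-1}$ rounds are necessary and sufficient. For $d\ge6$ this last statement holds under strong convexity alone. The lower bounds apply to all locally private protocols, and the upper bounds use one bit per user.

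## 1 Introduction

Local differential privacy allows a server to learn from data that it is not trusted to see (Kasiviswanathan et al., 2011; Duchi et al., 2018). Many learning tasks in this model amount to minimizing a strongly convex risk, among them regularized support vector machines, quantile regression and robust estimation. Every exchange with the users is slow, so the number of rounds is a resource alongside the number of users. Smith et al. (2017) asked how many rounds convex learning requires.

Two families of methods are available. Gradient methods are statistically optimal but highly sequential. Non-interactive methods approximate the whole risk at once, and their known guarantees are much weaker (Smith et al., 2017; Wang et al., 2020). To our knowledge, published lower bounds either restrict the users to answering local queries about their loss or cover a single round. Dagan and Feldman (2020) leave open the power of general protocols with few rounds.

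In this work we settle the question for strongly convex risks in fixed dimension. Our protocols write the loss, restricted to the current region and resolution, as an inner product between a feature of the user and a feature of the parameter. The norms of these features determine how far one round can shrink the region, and we prove that no protocol does better. Our contributions are:

- (a) protocols for every number of rounds and every smoothness $s\ge1$ of the loss (Theorem 3);
- (b) matching lower bounds against arbitrary protocols, which for $s=1$ already hold for least absolute deviations (Theorem 4);
- (c) a protocol that needs no smoothness of either the loss or the risk (Theorem 5);
- (d) the resulting round complexity, exactly for $s>1$ and up to an additive constant for $s=1$ (Corollary 6).

Section 2 fixes the model and Section 3 develops the protocols. Section 4 discusses earlier work, Section 5 states the results, and Section 6 lists remaining questions. Proofs are in the Appendix.

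## 2 Problem Setting and Background

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$, and let $\Omega$ be the open ball of radius 4. Fix $s\ge1$ and $L\ge10$. The constants $c,C>0$ depend only on $d,s,L$ and may change from line to line.

**Convex Learning.** Each of $n$ users holds a record $z$, drawn independently from $P$, which determines a convex loss $f_z:\Omega\to\mathbb R$. The risk is $F=\mathbb E f_z$. We write $\theta^*$ for its minimizer on $\mathbb B$ and $F^*=F(\theta^*)$.

**Definition 1 (Smoothness).** A loss is *1-smooth* if it is $L$-Lipschitz. For $s>1$ and $m=\lceil s\rceil-1$, it is *$s$-smooth* if its derivatives of orders $1,\dots,m$ have operator norm at most $L$, and the $m$-th is $(s-m)$-Hölder with constant $L$.

The class $\mathcal P_s$ contains the distributions of convex $s$-smooth losses for which $F$ is 1-strongly convex and $\nabla F$ is $L$-Lipschitz. The last condition is automatic for $s\ge2$. Dropping it from $\mathcal P_1$ gives the class $\mathcal P_{\rm Lip}$.

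**Local Privacy.** A protocol has $r$ rounds and may use public randomness. In round $k$, user $i$ draws a message $m_{ik}$ from a countable set according to $Q_{ik}(\cdot\mid z_i,\Pi_{k-1})$, where $\Pi_{k-1}$ is the transcript of the earlier rounds. The protocol is $\varepsilon$-private if, for every user, round and transcript, the likelihood
$$\Lambda_{ik}(z)=\prod_{l\le k}Q_{il}(m_{il}\mid z,\Pi_{l-1})$$
varies by a factor of at most $e^\varepsilon$ with $z$. A user may speak in every round.

**Minimax Risk.** We assume $\varepsilon\le1$ and $N=n\varepsilon^2\ge3$, and study
$$\mathfrak M_r(\mathcal P)=\inf\ \sup_{P\in\mathcal P}\ \mathbb E\,[F(\hat\theta)-F^*].$$
The infimum is over $\varepsilon$-private $r$-round protocols with output $\hat\theta\in\mathbb B$.

### 2.1 Examples

With bounded data and a ridge penalty, the following problems fit this setting after rescaling.

- **Median and quantile regression** have $s=1$. The risk has a Lipschitz gradient when the response has a bounded conditional density.
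- **Support vector machines** belong to $\mathcal P_{\rm Lip}$ for every data distribution.
- **$\ell_p$ regression** with $1<p<2$ has $s=p$. The **Huber** and **squared hinge** losses have $s=2$.
- **Logistic regression** is $s$-smooth for every $s$.

## 3 A Framework for Learning in Few Rounds

### 3.1 Motivating Analysis: The Absolute Loss

We begin informally. Suppose that $\theta^*$ is known to lie in a ball of radius $\rho$, and that we want $\nabla F$ there at resolution $h$. This involves $M^d$ Fourier coefficients, where $M=\rho/h$.

The gradient of one absolute loss is a step function, whose energy above frequency $M$ is of order $1/M$. A private estimate of $\nabla F$ at a point therefore has variance about $M^{d-1}/N$ and bias about $h$. Balancing the two gives a new radius $(\rho^{d-1}/N)^{1/(d+1)}$. The fixed point of this map is the optimal accuracy $N^{-1/2}$, which the iterates approach but never reach.

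### 3.2 Private Embeddings

Our protocols access the data only through the following primitive.

**Lemma 1 (Private Mean Embedding).** *Let $\varphi$ map records to $\mathbb R^p$ with $|\varphi|\le\Phi$. Let $\psi:T\to\mathbb R^p$, where $T\subset\mathbb R^q$ and $q\le C$. Suppose that $p$, $\Phi$, the diameter of $T$ and the Lipschitz constant of $\psi$ are at most $N^C$. One $\varepsilon$-private bit from each of $n'$ users gives a vector $\hat\mu$ such that, with probability at least $1-N^{-3}$,*
$$|\langle\psi(t),\hat\mu-\mathbb E\varphi\rangle|\le C\sqrt{\frac{\log N}{n'\varepsilon^2}}\Big(\Phi|\psi(t)|+\frac1N\Big)\qquad\text{for all }t\in T.$$

### 3.3 General Smoothness

Set
$$\alpha=\min\{s-1,1\},\qquad \beta=s-\alpha,\qquad D=d-1+\alpha .$$
The number $D$ acts as an effective dimension. For $s<2$ it is smaller than $d$ because the losses are convex.

**Lemma 2 (One Round).** *Let $P\in\mathcal P_s$ and $\bar N=N/(r\log^3N)\ge1$. Let $o\in\mathbb B$ and $\rho/N\le h\le\rho\le1$. One round with $\lfloor n/r\rfloor$ users gives a continuous vector field $\hat G$ such that, with probability at least $1-N^{-3}$,*
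$$\sup_{|\theta-o|\le\rho}|\hat G(\theta)-\nabla F(\theta)|\le C_0\Big(h^\beta+\frac{1+h^{s-1}(\rho/h)^{D/2}}{\sqrt{\bar N}}\Big),$$
*where $C_0\ge1$ is a constant.*

**The Protocol.** Start from $o_0=0$ and $\rho_0=1$. In round $k$, set
$$h_k=(\rho_{k-1}^D/\bar N)^{1/(d+1-\alpha)},\qquad \delta_k=2C_0(h_k^\beta+\bar N^{-1/2}).$$
Apply Lemma 2 to $(o_{k-1},\rho_{k-1},h_k)$ with fresh users. In the set $K=\{\theta\in\mathbb B:|\theta-o_{k-1}|\le\rho_{k-1}\}$, choose $\hat\theta_k$ such that
$$\langle\hat G(\hat\theta_k),\theta-\hat\theta_k\rangle\ge0\qquad\text{for all }\theta\in K.\tag{1}$$
Such a point exists by Brouwer's theorem, applied to $\theta\mapsto\mathrm{proj}_K(\theta-\hat G(\theta))$. Put $(o_k,\rho_k)=(\hat\theta_k,\delta_k)$ if $\delta_k<1$, and $(o_k,\rho_k)=(0,1)$ otherwise. The output is $\hat\theta_r$.

### 3.4 Beyond Smooth Risks

In $\mathcal P_{\rm Lip}$ the sublevel sets of $F$ can be long in some directions and thin in others, so a single resolution $h$ is inadequate. We then use one embedding that estimates the averages of $F$ over all ellipsoids simultaneously. By convexity each average is an upper bound on $F$ at the center, and these bounds reveal the shape of the next sublevel set. Appendix C gives the construction.

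## 4 Connections with Previous Work

### 4.1 Interaction in Local Privacy

Smith et al. (2017) obtain excess risk $\tilde O(N^{-1/(d+1)})$ in one round for Lipschitz convex losses. They also give multi-round methods, and lower bounds for protocols based on neighborhood queries. Wang et al. (2020) improve the one-round bound for very smooth losses. Dagan and Feldman (2020) prove an exponential lower bound for arbitrary one-round protocols in high dimension. Round trade-offs are known for other tasks, such as hypothesis selection (Gopi et al., 2020).

Our bounds cover arbitrary protocols and any number of rounds. Their constants depend on $d$, so they do not address sample sizes polynomial in the dimension.

### 4.2 Batched and Distributed Optimization

The closest work is Duchi, Ruan and Yun (2018), on batches of noisy value or gradient queries. They use nested hard instances, and their rates approach the sequential ones after $O(d\log\log n)$ batches. We also use nested instances, with a round-by-round argument in the style of pointer chasing (Nisan and Wigderson, 1993). Oracle lower bounds do not transfer to our model, since a user knows her entire loss and may report on any function of it.

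Salehkaleybar et al. (2021) use multi-resolution gradient estimates for one round of limited communication. Their exponent $1/d$ corresponds to our case $s=2$, $r=1$. Chen et al. (2019) shrink a smoothing bandwidth over rounds for distributed quantile regression.

### 4.3 Loss Embeddings and Factorization

Ciliberto et al. (2020) represent losses as inner products, derive such representations from Fourier decay, and decode from an estimated mean embedding. Edmonds et al. (2020) show that factorizations of this kind govern non-interactive private linear queries. We apply these techniques to localized losses, whose embedding norms depend on the scale. The randomizer in Lemma 1 is a form of the $\ell_2$ mechanism of Duchi, Jordan and Wainwright (2018). Gopalan et al. (2024) use convexity to compress Lipschitz losses in one dimension.

## 5 Theoretical Analysis

The rates are governed by the increasing sequence
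$$a_0=0,\qquad a_k=\beta\,\frac{1+D\,a_{k-1}}{d+1-\alpha}.\tag{2}$$
Write $\gamma_s=\frac{d-2+s}{d+2-s}$ for $s<2$, and $\gamma=\gamma_1=\frac{d-1}{d+1}$.

### 5.1 Minimax Rates

**Theorem 3 (Upper Bound).** *For every $s\ge1$ and $r\ge1$,*
$$\mathfrak M_r(\mathcal P_s)\le C_r\,\log^3N\cdot N^{-\min\{1,2a_r\}},$$
*where $C_r$ depends only on $d,s,L,r$. For $s=1$ we can take $C_r=Cr$.*

The next result shows that the exponent is optimal.

**Theorem 4 (Lower Bound).** *For every $s\ge1$ and $r\ge1$,*
$$\mathfrak M_r(\mathcal P_s)\ge c_r\,N^{-\min\{1,2a_r\}},$$
*where $c_r>0$ depends only on $d,s,r$. For $s=1$ we can take $c_r=c\,r^{-d-3}$. In that case the bound holds for the fixed loss $\frac12|\theta|^2+c\,|\langle w,\theta\rangle-y|$ on records with $|w|=1$ and $|y|\le7$.*

The proof hides the minimizer at the end of a chain of displacements. Each displacement is encoded near the endpoint of the previous one. It cannot be read privately until that endpoint is known.

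### 5.2 Non-smooth Risks

**Theorem 5 (Strong Convexity Alone).** *Let $\bar\gamma=\max\{\gamma,e/4\}$, so that $\bar\gamma=\gamma$ for $d\ge6$. For every $r\ge1$,*
$$c\,r^{-d-3}N^{-1+\gamma^r}\le\mathfrak M_r(\mathcal P_{\rm Lip})\le C\,r\log^4N\cdot N^{-1+(e/2)\bar\gamma^r}.$$

For this class we do not obtain the exact exponent at each $r$. When $d\ge6$, its distance from $-1$ is determined within a factor $e/2$, which suffices for the round complexity.

### 5.3 Round Complexity

Let $r^*(\mathcal P)$ be the least $r$ with $\mathfrak M_r(\mathcal P)\le\log^6N/N$. Any larger fixed power of the logarithm gives the same statement.

**Corollary 6 (Number of Rounds).** *For $s>1$ and large $N$, $r^*(\mathcal P_s)$ is given by Table 1. For $\mathcal P_1$ with $d\ge2$, and for $\mathcal P_{\rm Lip}$ with $d\ge6$,*
$$r^*=\frac{\log\log N-\log\log\log N}{\log\frac{d+1}{d-1}}+O(1).$$
*For $\mathcal P_{\rm Lip}$ with $2\le d\le5$, we have $r^*=\Theta(\log\log N)$.*

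| Smoothness | $a_r$ | $r^*(\mathcal P_s)$ |
|---|---|---|
| $s=1$ | $(1-\gamma^r)/2$ | $\sim\log\log N/\log(1/\gamma)$ |
| $1<s<2$ | $(1-\gamma_s^r)/(4-2s)$ | $\lceil\log(s-1)/\log\gamma_s\rceil$ |
| $s=2$ | $r/d$ | $\lceil d/2\rceil$ |
| $s>2$ | $\frac{(s-1)((s-1)^r-1)}{d(s-2)}$ | $\big\lceil\log_{s-1}\big(1+\frac{d(s-2)}{2(s-1)}\big)\big\rceil$ |

*Table 1: Solutions of (2), and the rounds needed to reach the rate $1/N$ up to logarithms.*

## 6 Conclusions

We have characterized the trade-off between rounds and accuracy for well-conditioned convex learning under local privacy in fixed dimension. It is set by the smoothness of the individual losses. For Lipschitz losses the required number of rounds grows with the sample size, even for median regression in the plane.

Three questions remain: (a) the exact exponent for $\mathcal P_{\rm Lip}$ at each $r$, and the leading constant of $r^*$ when $d\le5$; (b) whether the logarithmic factors can be removed; (c) how the constants depend on the dimension and the condition number.

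# Appendix

Appendix A proves Lemmas 1 and 2 and Theorem 3. Appendix B proves Theorem 4. Appendix C proves Theorem 5 and Corollary 6.

**Notation.** The norm $C^t$ bounds a function, its first $\lceil t\rceil-1$ derivatives, and the $(t-\lceil t\rceil+1)$-Hölder constant of the last of these.

Fix a smooth radial $\eta:\mathbb R^d\to[0,1]$, supported in $\mathbb B$ and equal to 1 near the origin. For a periodic function $g$, let $S_Mg$ have Fourier coefficients $\eta(m/M)\hat g(m)$. Then $S_M$ is convolution with a rescaled Schwartz kernel of integral one whose higher moments vanish. Taylor's formula gives Jackson's inequality
$$\|g-S_Mg\|_\infty\le CM^{-t}\|g\|_{C^t}.\tag{3}$$

## A Upper Bound for Well-Conditioned Risks

**Proof of Lemma 1.** User $i$ receives a public standard Gaussian vector $g_i$. She sends $\zeta_i\in\{\pm1\}$ with conditional mean
$$\tanh(\varepsilon/2)\,\frac{|\varphi(z_i)|}{\Phi}\,\mathrm{sign}\langle g_i,\varphi(z_i)\rangle .$$
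Both outcomes have probability between $\frac12(1-\tanh\frac\varepsilon2)$ and $\frac12(1+\tanh\frac\varepsilon2)$. The ratio of these numbers is $e^\varepsilon$, so the bit is private.

Let $\hat\mu$ be the average of the vectors $\sqrt{\pi/2}\,\Phi\coth(\varepsilon/2)\,\zeta_ig_i$. It is unbiased, because $\mathbb E[g\,\mathrm{sign}\langle g,v\rangle]=\sqrt{2/\pi}\,v/|v|$. Since $|\langle a,\zeta_ig_i\rangle|=|\langle a,g_i\rangle|$, the variable $\langle a,\hat\mu-\mathbb E\varphi\rangle$ is sub-Gaussian with parameter $C\Phi|a|/\sqrt{n'\varepsilon^2}$.

Take a union bound over the $p$ coordinate vectors and the vectors $\psi(t)$, for $t$ in an $N^{-C'}$-net of $T$. For large $C'$, the bound on the coordinates controls the error of passing to the net. ∎

**Proof of Lemma 2.** Let $T_z(y)$ be the Taylor polynomial at 0 of $y\mapsto\nabla f_z(o+\rho y)$, of degree $\max\{\lceil s\rceil-2,0\}$. For $s=1$, $\nabla f_z$ denotes a measurable subgradient. Let $\chi\ge0$ be smooth, equal to 1 on $\mathbb B$ and supported in $2\mathbb B$. Define
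$$v_z(y)=\nabla f_z(o+\rho y)-T_z(y),\qquad g_z=\chi v_z,$$
and extend $g_z$ periodically from $[-\pi,\pi]^d$. By Taylor's formula, $\|g_z\|_{C^{s-1}}\le C\rho^{s-1}$. For $s=1$ this is a bound on the supremum norm.

*Bias.* We have $\|\mathbb Eg_z\|_{C^\beta}\le C\rho^\beta$. For $s\ge2$ this is the bound above, and for $s<2$ it holds because $\nabla F$ is Lipschitz. Put $M=\rho/h$. By (3), for $|y|\le1$,
$$\big|\nabla F(o+\rho y)-\mathbb E[T_z(y)+S_Mg_z(y)]\big|\le Ch^\beta .$$

*Fourier decay.* With $\nu=2s-1-\alpha>0$, we claim that
$$\sum_{|m|\ge R}|\hat g_z(m)|^2\le C\rho^{2s-2}R^{-\nu}\qquad(R\ge1).\tag{4}$$
The left side is at most $C\|g_z-S_Rg_z\|_2^2$. For $s\ge2$ we have $\nu=2s-2$, and (3) proves the claim.

For $s<2$ we have $\nu=s$. By convexity, the derivative of $v_z$ is a positive semidefinite matrix measure, so its norm is bounded by its trace. Moreover,
$$\int\chi\,\mathrm{div}\,v_z=-\int\langle\nabla\chi,v_z\rangle\le C\rho^{s-1}.$$
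Hence $g_z$ has total variation at most $C\rho^{s-1}$. The difference $\Delta_u=g_z(\cdot+u)-g_z$ therefore satisfies
$$\|\Delta_u\|_2^2\le\|\Delta_u\|_\infty\|\Delta_u\|_1\le C\rho^{s-1}|u|^{s-1}\cdot\rho^{s-1}|u|.$$
Integrating $\|\Delta_u\|_2$ against the absolute value of the kernel of $S_R$ proves (4).

*Embedding.* Let $\varphi(z)$ list the coefficients of $T_z$, and the real and imaginary parts of $\rho^{1-s}(1+|m|)^{\nu/2}\hat g_z(m)$ for $|m|\le M$. Summing (4) over dyadic shells gives $|\varphi|^2\le C\log N$.

Each coordinate of $T_z(y)+S_Mg_z(y)$ has the form $\langle\psi(y),\varphi(z)\rangle$, where
$$|\psi(y)|^2\le C\Big(1+\rho^{2s-2}\sum_{|m|\le M}(1+|m|)^{-\nu}\Big)\le C\log N\,\big(1+h^{2s-2}M^D\big).$$
Here we used $d-\nu=D-(2s-2)$. Lemma 1 completes the proof. ∎

**Proof of Theorem 3.** The excess risk never exceeds $2L$, so we may assume $\bar N\ge1$. The radii satisfy $\bar N^{-1/2}\le\rho_{k-1}\le1$, which implies $\rho_{k-1}/N\le h_k\le\rho_{k-1}$. The choice of $h_k$ makes the bound of Lemma 2 at most $\delta_k$.

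Suppose that this bound holds and that $\theta^*\in K$. By strong convexity, the optimality of $\theta^*$, and (1),
$$|\hat\theta_k-\theta^*|^2\le\langle\nabla F(\hat\theta_k),\hat\theta_k-\theta^*\rangle\le\langle(\nabla F-\hat G)(\hat\theta_k),\hat\theta_k-\theta^*\rangle\le\delta_k|\hat\theta_k-\theta^*|.$$
Thus $|\hat\theta_k-\theta^*|\le\delta_k$, and convexity gives $F(\hat\theta_k)-F^*\le\delta_k^2$. By induction this holds in all rounds, except with probability $rN^{-3}\le1/N$.

The map in (2) is increasing and sends $1/2$ to a value at least $1/2$. A second induction gives $\delta_k\le A_k\bar N^{-\min\{a_k,1/2\}}$, where
$$A_0=1,\qquad A_k=2C_0\big(A_{k-1}^{\beta D/(d+1-\alpha)}+1\big).$$
For $s=1$ the exponent equals $\gamma<1$, so $A_k$ is bounded uniformly in $k$. ∎

## B Lower Bound

### B.1 A Single Level

Let $H$ be odd, nondecreasing and equal to $1/2$ on $[1,\infty)$. Take $H$ infinitely differentiable if $s>1$, and $H=\frac12\mathrm{sign}$ if $s=1$. The function $J(u)=\frac12(H(u+1)-H(u-1))$ is a probability density on $[-2,2]$.

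Take a smooth function supported in $[-4,4]$ and equal to $t^d$ on $[-3,3]$. Let $\omega$ be its $d$-th derivative, scaled so that $|\omega|\le1/17$. Then $\omega$ equals a constant $\omega_0>0$ on $[-3,3]$, and
$$|\hat\omega(u)|^2\le C\min\{1,|u|^{2d}\}\le C|u|^{d-1}.\tag{5}$$

Given $0<h\le\rho\le1$, put $M=\lceil(\rho/h)^\alpha\rceil$ and $p=12Mh^\alpha\ge12\rho^\alpha$. With $\tau$ uniform on $[0,p)$, define
$$X=[-6,6)\cap\{\tau+i\rho/M+jp:\ 0\le i<M,\ j\in\mathbb Z\}.$$
This random set has three properties.

- **(X1)** $\mathbb E\sum_{t\in X}u(t)=\frac1{12}h^{-\alpha}\int_{-6}^6u$ for every integrable $u$.
- **(X2)** Its points are $h/2$-separated, and an interval of length $l\ge h$ contains at most $C(l/h)^\alpha$ of them. Indeed, the count is at most $1+lM/\rho$ for $l\le\rho$, and at most $M(2+l/p)$ for $\rho\le l\le12$.
- **(X3)** It meets a given interval of length $10\rho$ with probability at most $11\rho/p\le\rho^{1-\alpha}$.

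A record consists of $X$, an independent uniform unit vector $w$, and signs $(\xi_t)_{t\in X}$. For $\vartheta,v\in\mathbb B$, let $P^{\vartheta,v}$ give the signs the following density relative to uniform signs:
$$1+\langle w,v\rangle\sum_{t\in X}\xi_t\,\omega\Big(\frac{t-\langle w,\vartheta\rangle}{h}\Big).$$
At most 17 terms are nonzero, so the density is nonnegative. Write $P^0$ for the case $v=0$.

For a small constant $\lambda_0$, the loss is $f(\theta)=\frac12|\theta|^2+g(\langle w,\theta\rangle)$, where
$$g'(y)=\lambda_0h^{s-1}\sum_{t\in X}H\Big(\frac{y-t}h-\xi_t\Big).$$
For $s=1$ the set $X$ has exactly one point $t$, and we take $g(y)=\frac{\lambda_0}2|y-t-h\xi_t|$.

**Lemma 7.** *For small enough $\lambda_0$ the following hold.*

*(i) Every $f$ is $s$-smooth and 1-strongly convex.*

*(ii) Under $P^{\vartheta,v}$, for $\theta\in\Omega$,*
$$\nabla\mathbb Ef(\theta)=\Big(1+\frac{\lambda_0h^{\beta-1}}{12d}\Big)\theta-\frac{\lambda_0h^\beta}{12}\,\mathbb E_w\Big[w\langle w,v\rangle\,(J*\omega)\Big(\frac{\langle w,\theta-\vartheta\rangle}h\Big)\Big].$$
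*The last expectation equals $\omega_0v/d$ when $|\theta-\vartheta|\le h$.*

*(iii) For every function $\phi$ of the record with $|\phi|\le1$, there is a vector field $V$ with $(P^{\vartheta,v}-P^0)\phi=\langle V(\vartheta),v\rangle$. On every ball $B$ of radius $\rho$,*
$$\rho^{-d}\int_B|V|^2\le C\,h^{d+1-\alpha}\rho^{-D},$$
*where $C$ does not depend on $\lambda_0$.*

**Proof.** (i) The function $g'$ is nondecreasing. By (X2), $|g'|\le C\lambda_0$. If $s>1$, then also $|g^{(j)}|\le C\lambda_0h^{s-j}$ for $2\le j\le\lceil s\rceil$.

For $s>2$ and $m=\lceil s\rceil-1$, increments of $g^{(m)}$ over a distance $l$ are then at most $C\lambda_0h^{s-m}\min\{1,l/h\}\le C\lambda_0l^{s-m}$. For $1<s\le2$, increments of $g'$ are at most $C\lambda_0l^{s-1}$. This follows from the bound on $g''$ when $l\le h$, and from (X2) when $l\ge h$. The quadratic term contributes at most 8 to each bound in Definition 1, and $L\ge10$.

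(ii) Write $H(u-\xi)=\bar H(u)-\xi J(u)$, where $\bar H$ is odd and equals $1/2$ on $[2,\infty)$. For $|y|<4$ we have $\int_{-6}^6\bar H((y-t)/h)\,dt=y$. Given $w$ and $X$, the mean of $\xi_t$ is $\langle w,v\rangle\,\omega((t-\langle w,\vartheta\rangle)/h)$. The formula follows from (X1) and $\mathbb E\,ww^\top=I/d$. Finally, $J*\omega=\omega_0$ on $[-1,1]$.

(iii) Let $\phi_t(w,X)$ be the mean of $\phi\,\xi_t$ under uniform signs. Bessel's inequality gives $\sum_t\phi_t^2\le1$, and the identity holds with
$$V(\vartheta)=\mathbb E\Big[w\sum_{t\in X}\phi_t\,\omega\Big(\frac{t-\langle w,\vartheta\rangle}h\Big)\Big].$$
For $a\in L^2(B)$, put $u_w(t)=\int_Ba(\vartheta)\,\omega((t-\langle w,\vartheta\rangle)/h)\,d\vartheta$. This function is supported in an interval of length $10\rho$. By Cauchy–Schwarz, (X3) and (X1),
$$\Big|\int_BaV\Big|^2\le\Big(\mathbb E\Big[\Big(\sum_{t\in X}u_w(t)^2\Big)^{1/2}\Big]\Big)^2\le\rho^{1-\alpha}h^{-\alpha}\,\mathbb E_w\|u_w\|_2^2.$$
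The Fourier transform of $u_w$ at $x$ is $h\,\hat\omega(hx)\,\hat a(xw)$. By (5), Plancherel's theorem and polar coordinates,
$$\mathbb E_w\|u_w\|_2^2\le Ch^{d+1}\,\mathbb E_w\int_{\mathbb R}|x|^{d-1}|\hat a(xw)|^2dx\le Ch^{d+1}\|a\|_2^2.$$
This is the classical smoothing estimate for the Radon transform. Taking for $a$ each coordinate of $V$ gives $\int_B|V|^2\le C\rho^{1-\alpha}h^{d+1-\alpha}$. ∎

### B.2 Information in One Message

Fix the public randomness. If the records are drawn independently from $P$, they remain independent given $\Pi_{k-1}$. The messages of round $k$ are then independent, and that of user $i$ has law $M_P(m)=P\Lambda_{ik}/P\Lambda_{i,k-1}$.

**Lemma 8.** *There is a distribution of test functions $|\phi|\le1$, depending only on $i$, $k$ and $\Pi_{k-1}$, such that for all $P,P'$,*
$$\mathrm{KL}(M_{P'}\|M_P)\le C\varepsilon^2\,\mathbb E_\phi\big((P-P')\phi\big)^2.$$

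**Proof.** Fix a record $z_0$ and let $Q_0=Q_{ik}(\cdot\mid z_0,\Pi_{k-1})$. By privacy we can write
$$\frac{\Lambda_{ik}(z)}{\Lambda_{ik}(z_0)}=1+2\varepsilon\phi_m(z),\qquad\frac{\Lambda_{i,k-1}(z)}{\Lambda_{i,k-1}(z_0)}=1+2\varepsilon\bar\phi(z).$$
Here $m$ is the new message, $|\phi_m|,|\bar\phi|\le1$, and both ratios lie in $[1/e,e]$. Hence
$$M_P(m)=Q_0(m)\frac{1+2\varepsilon P\phi_m}{1+2\varepsilon P\bar\phi}\ge e^{-2}Q_0(m),$$
$$|M_P(m)-M_{P'}(m)|\le C\varepsilon\, Q_0(m)\big(|(P-P')\phi_m|+|(P-P')\bar\phi|\big).$$
Bound KL by the $\chi^2$ divergence. Let $\phi$ equal $\bar\phi$ with probability $1/2$, and otherwise $\phi_m$ with $m\sim Q_0$. ∎

### B.3 Proof of Theorem 4

**The parametric bound.** Take a single level with $h=\rho=1$, $\vartheta=0$ and $v=\pm\delta e_1$. By Lemma 7, both distributions are in $\mathcal P_s$ and their minimizers are $c\delta$ apart. Since $|(P-P')\phi|\le2\delta$, Lemma 8 bounds the divergence between the transcripts by $CrN\delta^2$. Le Cam's method with $\delta=c/\sqrt{rN}$ gives
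$$\mathfrak M_r(\mathcal P_s)\ge c/(rN).\tag{6}$$

**Scales.** Put $\kappa=\lambda_0\omega_0/(12d(r+1))$ and $h_0=\rho_{-1}=1$. Define
$$\rho_k=\kappa h_k^\beta\quad(k\ge0),\qquad h_k^{d+1-\alpha}=\kappa\rho_{k-1}^D/N\quad(k\ge1).$$
Then $\rho_k=\kappa^{e_k}N^{-a_k}$, where $e_0=1$ and $e_k=1+\beta(1+De_{k-1})/(d+1-\alpha)$. For $s=1$ we have $e_k\le(d+2)/2$.

If $\rho_k<N^{-1/2}$ for some $k<r$, then $1/N\ge\kappa^{2e_k}N^{-2a_r}$, and (6) proves the theorem. Otherwise $h_k\le\rho_{k-1}\le h_{k-1}$ for $1\le k\le r$, and it suffices to show $\mathfrak M_r\ge c\rho_r^2$.

**The instance.** Let
$$A=1+\frac{\lambda_0}{12d(r+1)}\sum_{k=0}^rh_k^{\beta-1}\in[1,2].$$
Draw $v_0,\dots,v_r$ independently and uniformly from $\mathbb B$. Set $\theta_0=0$ and $\theta_{k+1}=\theta_k+\rho_kv_k/A$. To sample from $P$, choose a level $k\in\{0,\dots,r\}$ uniformly and draw from $P^{\theta_k,v_k}$ with parameters $(h_k,\rho_{k-1})$.

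Since $\rho_j\le h_j/(r+1)$, all $\theta_k$ lie in $\mathbb B$, and $|\theta_{r+1}-\theta_k|\le h_k$ for $k\le r$. Lemma 7(ii) gives
$$\nabla F(\theta_{r+1})=A\theta_{r+1}-\sum_k\rho_kv_k=0,$$
so $\theta^*=\theta_{r+1}$. It also shows that $\nabla F$ is Lipschitz with constant $2+\lambda_0\|\omega'\|_\infty\le L$. Thus $P\in\mathcal P_s$.

**A hybrid transcript.** Let $P^{(k)}$ be $P$ with the levels $j\ge k$ replaced by their unbiased versions $P^0$. It depends only on $v_0,\dots,v_{k-1}$. Let $\mathbb P$ be the true joint law of the $v_j$ and the transcript. Let $\mathbb Q$ be the law in which the messages of round $k$ are instead drawn independently from the laws $M_{P^{(k)}}$.

Under $\mathbb Q$, the transcript $\Pi_{k-1}$ depends only on $v_0,\dots,v_{k-2}$. Fix $j\ge k$, and condition on $\Pi_{k-1}$, on $v_0,\dots,v_{j-2}$ and on the test function of Lemma 8. Then $\theta_j$ is uniform on a ball of radius $\rho_{j-1}/A$. By Lemma 7(iii), the field $V_j$ of level $j$ satisfies
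$$\mathbb E|V_j(\theta_j)|^2\le Ch_j^{d+1-\alpha}\rho_{j-1}^{-D}=C\kappa/N.$$
Consequently, $(P-P^{(k)})\phi=\frac1{r+1}\sum_{j\ge k}\langle V_j(\theta_j),v_j\rangle$ has mean square at most $C\kappa/N$. The chain rule and Lemma 8 give
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\,r\,n\varepsilon^2\kappa/N\le C\lambda_0.$$
For small $\lambda_0$, Pinsker's inequality bounds the total variation distance by $1/4$.

Under $\mathbb Q$, the vector $v_r$ is independent of $(\hat\theta,\theta_r)$. The event $|\hat\theta-\theta^*|\le\rho_r/(2A)$ therefore has probability at most $2^{-d}\le1/4$ under $\mathbb Q$, and at most $1/2$ under $\mathbb P$. Strong convexity gives an expected excess risk of at least $\rho_r^2/64$. ∎

## C Non-smooth Risks

The lower bound in Theorem 5 follows from Theorem 4, since $\mathcal P_1\subset\mathcal P_{\rm Lip}$. For the upper bound, set $\bar N=N/(C_2r\log^4N)$ with $C_2$ a large constant. We may assume $\bar N\ge1$.

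### C.1 Sublevel Sets

Replace each loss by
$$\theta\mapsto\min_{u\in\mathbb B}\{f_z(u)+L|\theta-u|\}+2L\,\mathrm{dist}(\theta,\mathbb B).$$
This function is convex and $3L$-Lipschitz on $\mathbb R^d$, and it equals $f_z$ on $\mathbb B$. The new risk satisfies $F(\theta)\ge F(\mathrm{proj}_{\mathbb B}\theta)+L\,\mathrm{dist}(\theta,\mathbb B)$. We can therefore work on $\mathbb R^d$ and project the output.

For $0<b\le1$, the set $K_b=\{F\le F^*+b\}$ lies between the balls of radii $b/(3L)$ and $2\sqrt b$ around $\theta^*$. By convexity, for any $0<b'\le b$,
$$K_{b'}-K_{b'}\subset K_b-K_b\subset(b/b')(K_{b'}-K_{b'}).$$
Let $4\rho_j(b)$ be the largest radius of a centered $j$-dimensional ball contained in $K_b-K_b$. On $(0,1]$,
$$\rho_j(b)\le\sqrt b,\qquad\text{and both }\rho_j(b)\text{ and }b/\rho_j(b)\text{ are nondecreasing}.\tag{7}$$

By John's theorem, there are $x_b$ and a positive definite $E_b$ with
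$$x_b+2E_b\mathbb B\subset K_b\subset x_b+2dE_b\mathbb B.$$
Let $\lambda(E)$ list the eigenvalues of $E$ in decreasing order. The Courant–Fischer theorem gives $\lambda_j(E_b)\ge\rho_j(b)/d$.

### C.2 An Embedding for All Ellipsoids

Let $W$ have a smooth symmetric density supported in $\mathbb B$, and put $F_E(x)=\mathbb EF(x+EW)$. Jensen's inequality gives $F_E\ge F$. For positive nonincreasing vectors $l,l'$, define
$$\Gamma(l,l')=\max_{0<\tau\le l_1^2}\ \tau\prod_{j=1}^d\min\Big\{\frac{l_j}{l'_j},\ \max\big\{1,(l_j^2/\tau)^{1/3}\big\}\Big\}.$$

**Lemma 9.** *Let $R$ be a box with center $o$, orthogonal axes and half-sides $C\ge l_1\ge\dots\ge l_d\ge N^{-2}$. Call $(x,E)$ admissible if $E$ is positive definite and $x+E\mathbb B\subset R$. With probability at least $1-N^{-3}$, one round with $n'\ge\varepsilon^{-2}$ users estimates $F_E(x)-F(o)$, for all admissible pairs, within*
$$\mathrm{err}(R,E)=C\sqrt{\Gamma(l,\lambda(E))\log^3N/(n'\varepsilon^2)}+C/N.$$

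**Proof.** Work in the coordinates of the box. Expand $f_z-f_z(o)$ in the cosine basis $(u_m)_{m\in\mathbb N_0^d}$, orthonormal for the uniform distribution on $R$.

Along a line in direction $j$, rescaled to unit length, the derivative of $f_z$ is monotone and bounded by $Cl_j$. Two integrations by parts bound its $i$-th cosine coefficient along that line by $Cl_j/i^2$. Bessel's inequality in the other variables gives
$$\sum_{m:\,m_j=i}\hat f_z(m)^2\le Cl_j^2i^{-4}\qquad(i\ge1).$$
Also $|\hat f_z(0)|\le Cl_1$.

Put $\tau_0=l_1^2$ and $\tau_m=\min_{j:m_j\ne0}l_j^2/|m_j|^3$ for $m\neq0$. For $|m|\le N^2$, define
$$\varphi_m(z)=\hat f_z(m)/\sqrt{\tau_m},\qquad\psi_m(x,E)=\eta(m/N^2)\sqrt{\tau_m}\,\mathbb E\,u_m(x+EW).$$
Then $|\varphi|^2\le C\log N$. By (3), applied to the even periodic extension, $\langle\psi,\mathbb E\varphi\rangle$ is within $C/N^2$ of $F_E(x)-F(o)$. In view of Lemma 1, it remains to show that $|\psi|^2\le C\,\Gamma(l,\lambda(E))\log N$.

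Let $A=\mathrm{diag}(l_j)$. Since the density of $W$ is smooth,
$$|\psi|^2\le C\sum_{m\in\mathbb Z^d,\ |m|\le N^2}\tau_m\,(1+|EA^{-1}m|^2)^{-d}.$$
Split this sum into $O(\log N)$ groups of the form $\tau\le\tau_m<2\tau$, with $\tau\le l_1^2$. For one group, put
$$M_j=\max\{1,(l_j^2/\tau)^{1/3}\},\qquad B=\mathrm{diag}(l_j/M_j),\qquad S=(B^2+E^2)^{1/2}A^{-1}.$$
Within the group $|m_j|\le M_j$, so $|Sm|^2\le d+|EA^{-1}m|^2$. Admissibility gives $\|S\|\le C$. Comparing the sum with an integral, the group contributes at most
$$C\tau\sum_{m\in\mathbb Z^d}(1+|Sm|^2)^{-d}\le C\tau/\det S.$$

The numbers $l_j/M_j=\min\{l_j,(l_j\tau)^{1/3}\}$ are nonincreasing in $j$. By monotonicity of eigenvalues, $\lambda_j(B^2+E^2)\ge\max\{l_j/M_j,\lambda_j(E)\}^2$. Hence $\tau/\det S\le\Gamma(l,\lambda(E))$. ∎

### C.3 The Protocol

Each round applies Lemma 9 to at most $1+\log_2N$ boxes with a common center $o$. Every box receives $\lfloor n/(r(1+\log_2N))\rfloor$ fresh users. The first round uses only the cube $[-3,3]^d$. After each round the server proceeds as follows.

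1. For $x\in[-3,3]^d$, let $U(x)$ be the infimum of the estimate plus $\mathrm{err}(R,E)$, over the boxes of this round and all $E$ admissible with $x$.
2. Choose a new center $o'$ with $U(o')\le\inf U+1/N$.
3. For each dyadic $t\in[1/N,1]$, let $S_t=\{U\le U(o')+3t\}$. Let $Z_t$ be the closed convex hull of $\pm(S_t-o')$ and $N^{-2}\mathbb B$.
4. Dilate the minimum-volume ellipsoid containing $Z_t$ by $2d+1$. Its bounding box along the principal axes, centered at $o'$, is a box for the next round.

The output is the last center. Except with probability $C/N$, all estimates are accurate, and we condition on this event. In each round we then have $U\ge F-F(o)$.

Say that a level $b$ is *located* in a round if one of its boxes contains $K_b$ and has half-sides $l_j\le C_1\rho_j(b)$. For a large constant $C_1$, level 1 is located in the first round.

**Lemma 10.** *Suppose that $b$ is located, $1/\bar N\le b'\le b$, and $\Gamma(\rho(b),\rho(b'))\le\bar Nb'^2$. Then $F(o')-F^*\le4b'$, and $b'$ is located in the next round.*

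**Proof.** Let $R$ be the box that locates $b$. We have $\Gamma(l,\lambda(E_{b'}))\le C\,\Gamma(\rho(b),\rho(b'))$, so $\mathrm{err}(R,E_{b'})\le b'$ if $C_2$ is large.

For $x\in x_{b'}+E_{b'}\mathbb B$, we have $x+E_{b'}\mathbb B\subset K_{b'}\subset R$. Hence $U(x)\le F^*-F(o)+3b'$, and so
$$F^*\le F(o')\le U(o')+F(o)\le F^*+4b'.$$
For the dyadic $t\in[b',2b')$, it follows that $x_{b'}+E_{b'}\mathbb B\subset S_t\subset K_{10b'}$.

The first inclusion shows that $Z_t$ contains $x_{b'}-o'$ and $E_{b'}\mathbb B$. Thus $K_{b'}-o'\subset(2d+1)Z_t$, and the new box contains $K_{b'}$. The second inclusion gives $Z_t\subset10(K_{b'}-K_{b'})$. By John's theorem the enclosing ellipsoid lies in $\sqrt d\,Z_t$, so the new half-sides are at most $40\sqrt d\,(2d+1)\rho_j(b')$. ∎

### C.4 Progress over Many Rounds

Let $b_0=1$, and let $b_k$ be the least $b'\in[1/\bar N,b_{k-1}]$ with $\Gamma(\rho(b_{k-1}),\rho(b'))\le\bar Nb'^2$. By (7), the value $b'=b_{k-1}$ qualifies, and both sides are continuous in $b'$. So either $b_k=1/\bar N$ or equality holds at $b_k$. Put $u_k=\log(\bar Nb_k)$.

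**Lemma 11.** *We have $u_r\le\frac e2\,\bar\gamma^{\,r}u_0$.*

**Proof.** We may assume $u_r>0$, so that equality holds in every round. Define
$$\sigma_{jk}=\log\big(\bar N\rho_j(b_k)^2\big),\qquad q_{jk}=2u_k-\sigma_{jk}.$$
By (7), both are nonincreasing in $k$, and $\sigma_{jk}\le u_k\le q_{jk}$. Call round $k$ *slow* if $u_k>u_{k-1}/2$.

*One slow round.* Write $l=\rho(b_{k-1})$ and
$$\mu_j=\tfrac12(\sigma_{j,k-1}-\sigma_{jk}),\qquad p_j=2u_k-\sigma_{j,k-1}=q_{jk}-2\mu_j.$$
Since the round is slow, $p_j>0$. Let $\tau$ attain the maximum in $\Gamma$. Let $y_j\in[0,\mu_j]$ be the logarithm of the $j$-th factor of the product, and put $y=\sum_jy_j$.

The equality $\Gamma=\bar Nb_k^2$ says that $y=p_j+\log(l_j^2/\tau)$ for every $j$. Hence $y\ge p_1>0$, and $y\ge p_j+3y_j$ whenever $y_j>0$. Therefore
$$1=\sum_j\frac{y_j}y\le\sum_j\frac{y_j}{p_j+3y_j}\le\sum_jt_j,\qquad t_j=\frac{\mu_j}{p_j+3\mu_j}=\frac{\mu_j}{q_{jk}+\mu_j}.$$
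The function $t\mapsto\log\frac{1+t}{1-t}$ is convex and increasing on $[0,1)$. Jensen's inequality gives
$$\frac1d\sum_j\log\Big(1+\frac{\sigma_{j,k-1}-\sigma_{jk}}{q_{jk}}\Big)\ge\log\frac1\gamma.\tag{8}$$

*A run of slow rounds.* Suppose that $i$ consecutive slow rounds lead from the value $u$ to the value $u'$. Fix $j$, and let $q$ be the final value of $q_{jk}$ in the run. Throughout the run, $q_{jk}\ge\max\{q,\sigma_{jk}\}$. The $j$-th logarithm in (8) therefore satisfies
$$\int_{\sigma_{jk}}^{\sigma_{j,k-1}}\frac{d\sigma}{q_{jk}+\sigma-\sigma_{jk}}\le\int_{\sigma_{jk}}^{\sigma_{j,k-1}}\frac{d\sigma}{\max\{q,\sigma\}}.$$

Sum over the run. The lower limit becomes $2u'-q\le q$, and the upper limit is at most $\min\{u,2u-q\}$. If $q\le u$, the sum is at most
$$\log(u/q)+2-2u'/q.$$
If $q>u$, it is at most $2(u-u')/q$, which is bounded by the same expression evaluated at $q=u$.

This expression is maximized at $q=2u'$, where it equals $\log\frac{eu}{2u'}$. Averaging over $j$ and using (8), we obtain $u'\le\frac e2\gamma^iu$.

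*All rounds.* Suppose that $m$ rounds are not slow. Each of them at least halves $u$, and they separate at most $m+1$ runs. Thus
$$u_r\le(e/2)^{m+1}2^{-m}\gamma^{r-m}u_0\le\tfrac e2\,\bar\gamma^{\,r}u_0.\qquad∎$$

**Proof of Theorem 5.** By Lemma 10 and induction, the output has excess risk at most $4b_r$. Since $u_0=\log\bar N$, Lemma 11 gives $b_r\le\bar N^{-1}N^{(e/2)\bar\gamma^r}$. The failure event adds at most $C/N$ to the expectation. ∎

**Proof of Corollary 6.** For $s>1$ and large $N$, Theorems 3 and 4 show that $r^*$ is the least $r$ with $a_r\ge1/2$. Solving (2) gives Table 1.

For $s=1$, take the least $r$ with $\frac e2\gamma^r\log N\le\log\log N$, using $\bar\gamma$ in place of $\gamma$ for $\mathcal P_{\rm Lip}$. Theorems 3 and 5 bound the risk by $Cr\log^5N/N$, which is at most $\log^6N/N$ for large $N$. This proves the upper bounds on $r^*$, and in particular $r^*=O(\log\log N)$.

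Theorem 4 at $r=r^*$ then forces $\gamma^{r^*}\log N\le C\log\log N$, which proves the lower bounds. ∎
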